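\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pd}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rQ}{r^{\mathrm{Q}}_{\eps}}
\newcommand{\rT}{r^{\mathrm{T}}_{\eps}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\rank}{rank}

\title{Signal amplification and the tensor ranks of\\ stochastic gene regulatory networks}
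\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor methods for the stationary chemical master equation presuppose that its solution has a low-rank approximation. For networks of $N$ genes with regulated production and first-order degradation, we give conditions on the kinetics under which this is true, and conditions under which it is false. The error $\eps$ is measured in $\ell^1$. If the regulation is contractive and bounded above and below, and the network has bounded degree and width, then Quantized Tensor Train ranks polynomial in $N/\eps$ suffice at every volume $V$. For cascades with uniformly bounded kinetic parameters, the ranks are governed by the largest signal gain $G$. At fixed accuracy, if $G\ge N^C$ and $V\ge G^C$, the logarithm of the optimal rank is $(\log G)^2$ up to a factor of order $\log(e+N/\log G)$. The lower bound holds for every ordering of the genes and every dimension tree. In particular, a cascade of identical Hill repressors at half saturation has polynomial ranks if the Hill coefficient lies in $[1,2)$ and $V\ge C\log (N/\eps)$. It needs ranks $\exp(\Theta(N^2))$ if the coefficient exceeds $2$ and $V\ge C^N$, although its operator has tensor train rank at most three and its asymptotic relaxation rate is bounded below.
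\end{abstract}

\section{Introduction}

\subsection{Stochastic modelling}

Consider $N\ge2$ genes expressed in a well-mixed volume $V\ge1$, and let $X_i(t)\in\N=\{0,1,\dots\}$ count the product molecules of gene $i$. In state $x$, the $2N$ reaction channels and their propensities are
\begin{equation}\label{eq:model}
\emptyset\xrightarrow{\ V\gamma_if_i(x/V)\ }X_i,\qquad X_i\xrightarrow{\ \gamma_ix_i\ }\emptyset,\qquad i=1,\dots,N .
\end{equation}
Here $\gamma_i$ is a degradation rate and $f_i\ge0$ is a regulation function. Write $\alpha_j$ and $\nu_j$ for the propensity and the stoichiometric vector of channel $j$. The stationary distribution $p$ solves the chemical master equation (CME)
\begin{equation}\label{eq:cme}
\sum_{j=1}^{2N}\big[\alpha_j(x-\nu_j)p(x-\nu_j)-\alpha_j(x)p(x)\big]=0,
\end{equation}
where $p$ and $\alpha_j$ are extended by zero outside $\N^N$. An equilibrium of the reaction rate equation $\dot y_i=\gamma_i(f_i(y)-y_i)$ is a point $\phi=f(\phi)$.

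We fix $0<a\le1$ and $b\ge2$, and assume throughout that $a\le\gamma_i\le b$. Two classes of networks are studied.

\paragraph{Assumption A (contractive networks).}
We have $a\le f_i\le b$, and there is a nonnegative matrix $L$ such that
\begin{equation}\label{eq:lip}
|f_i(y)-f_i(y')|\le\sum_jL_{ij}|y_j-y_j'|
\end{equation}
and the row sums of $\sum_{k\ge0}L^k$ are at most $K<\infty$.

\medskip
Feedback and autoregulation are allowed, and $\phi$ exists and is unique. We say that $j$ regulates $i$ if $L_{ij}>0$. The \emph{degree} $\Delta$ is the largest number of regulators or of targets of a gene. The \emph{width} $w$ is the largest number of genes that regulate a gene on the opposite side of a cut $\{1,\dots,k\}\,|\,\{k+1,\dots,N\}$.

\paragraph{Assumption B (cascades).}
The function $f_1=\phi_1$ is constant. For $i\ge2$, $f_i$ is a $C^1$ function of $y_{i-1}$ alone, so that $\phi_i=f_i(\phi_{i-1})$. All $\phi_i$ lie in $[a,b]$ and, with $g_i=f_i'(\phi_{i-1})$,
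\[
|f_i'(y)|\le b,\qquad |f_i'(y)-g_i|\le b\,|y-\phi_{i-1}|\qquad\text{for all }y\ge0 .
\]

The gain of a cascade from gene $i$ to gene $j\ge i$ is $G_{ij}=g_{i+1}\cdots g_j$, with $G_{ii}=1$. We put
\begin{equation}\label{eq:gain}
G=\max_{i\le j}|G_{ij}|,\qquad K_0=\max_j\sum_{i\le j}|G_{ij}|,\qquad \ell=\log(NG),\qquad \Lambda=\log(e+N/\ell).
\end{equation}
Thus $1\le G\le K_0\le NG$. These quantities are read off from the rate equation.

\subsection{Tensor formalism}

For a summable array $q$ and a set $A$ of genes, let $\rank_A(q)$ be the rank of $q$ viewed as a matrix with row index $(x_i)_{i\in A}$. The tensor train (TT) ranks of $q$ are those with $A=\{1,\dots,k\}$ \cite{oseledets}. The Quantized Tensor Train (QTT) ranks of an array supported in $\{0,\dots,2^l-1\}^N$ are its TT ranks after each $x_i$ is replaced by its $l$ binary digits, in order of significance. For $0<\eps\le1/2$, let $\rQ$ be the least $r$ for which some $q$ with $\|q-p\|_1\le\eps$ has all QTT ranks at most $r$. Such a $q$ is stored in $\mathcal O(Nlr^2)$ numbers.

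For lower bounds we allow more formats. A dimension tree has the genes as leaves and inner vertices of degree three. Each edge splits the genes into two sets $A$ and $A^c$. Let $\rT$ be the least $r$ for which, on some tree, some $q$ with $\|q-p\|_1\le\eps$ has $\rank_A(q)\le r$ at all edges. The array $q$ may have negative entries. A tensor train of rank $r$ has ranks at most $r^2$ on the corresponding tree, so $\rT\le(\rQ)^2$. Lower bounds on $\log\rT$ therefore apply, up to a factor two, to the TT and QTT formats in every ordering of the genes, and to the hierarchical Tucker and canonical formats.

Tensor solvers have been applied to the CME and its Fokker--Planck approximation in dozens of dimensions \cite{dolgov,kazeev14,lve,liao}, and cascades are a standard test case \cite{dolgov}. The ranks of the operators are well understood, but much less is known about the ranks of the solution. The error analysis of Liao \cite[Section 6.1]{liao} assumes that the solution is close to a short sum of Gaussians with diagonal covariances, and leaves open which operators have low-rank solutions. That question is the subject of this paper.

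Kazeev and Schwab \cite{ks} proved rank bounds for weakly reversible networks of deficiency zero, whose stationary distributions have product form. Gel\ss\ et al.\ \cite{gelss} treat definite linear systems and dissipative evolutions with nearest-neighbour operators. Their mode sizes are bounded, and eigenvalue problems are excluded. The area laws for steady states under rapid mixing \cite{brandao} or detailed balance \cite{firanko} also concern a bounded number of states per site. In \eqref{eq:model}, both the copy numbers and the rates grow with $V$, and there is in general neither a product form nor detailed balance. For Gaussian densities, Rohrbach et al.\ \cite{rohrbach} give upper bounds under hypotheses on the off-diagonal blocks of the precision matrix.

Two earlier findings point to a role for amplification. The variance along a cascade stays bounded if the stage gains stay below one \cite{thattai}. Also, Lee et al.\ \cite{lee} found, by simulation and physical arguments, an entanglement entropy of order $N^2$ in a unitary bosonic chain with directional amplification. We know of no earlier superpolynomial lower bound on the approximation ranks of a stationary CME with nearest-neighbour regulation.

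\subsection{Rank identification}

Our results concern the exact solution of \eqref{eq:cme}. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $a$ and $b$ and may change from line to line.

\paragraph{Contractive networks.}
Under Assumption A, Theorem \ref{thm:contractive} gives $\rQ\le(N/\eps)^{C(1+w)}$ for every $V\ge1$, with $C$ depending also on $K$ and $\Delta$. This covers small copy numbers as well as the thermodynamic limit. The approximation is built from independent sample paths of unregulated genes, using the estimates of Section 2.

\paragraph{Attenuating cascades.}
For a cascade, it suffices to control the gains at the equilibrium. Under Assumption B with $K_0$ bounded, Theorem \ref{thm:attenuating} gives polynomial ranks as soon as $V\ge C\log(N/\eps)$.

\paragraph{Amplifying cascades.}
Our main result is Theorem \ref{thm:main}. Under Assumption B, if $G\ge N^C$ and $V\ge(G/\eps)^C$, then
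\[
c\,\ell^2/\Lambda\ \le\ \log\rT\ \le\ 2\log\rQ\ \le\ C\big(\Lambda\ell^2+\log(1/\eps)\big).
\]
The square arises because a cascade is also a low-pass filter. Suppose that $G$ grows exponentially in $N$. The amplified noise is then so smooth in time that a number of its derivatives proportional to $\log G$ can be recovered, each to a number of digits proportional to $\log G$. Any third of a suitable block of genes suffices for this, and every dimension tree has an edge that leaves a third of the block on each side.

\paragraph{A threshold.}
In Section 7 we apply these results to identical Hill repressors at half saturation. At sufficiently large volumes, the ranks pass from polynomial to $\exp(\Theta(N^2))$ as the Hill coefficient passes $2$. Hence a low-rank nearest-neighbour operator, a uniform asymptotic relaxation rate and a nearly Gaussian solution do not together imply low ranks.

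\section{Stationary estimates}

\subsection{Convergence to stationarity}

We begin with a standard coupling.

\begin{lemma}\label{lem:coupling}
Suppose that \eqref{eq:lip} holds, and that $\gamma_i((Lv)_i-v_i)\le-\kappa v_i$ for all $i$, for some $\kappa>0$ and some positive vector $v$. Then there is a unique stationary distribution $p$, and its $i$th mean is at most $Vv_i\max_j\gamma_jf_j(0)/(\kappa v_j)$. The process started from a fixed state can be coupled to a stationary copy $X'$ so that $\max_i\E|X_i(t)-X_i'(t)|/v_i$ is at most $e^{-\kappa t}$ times its initial value.
\end{lemma}

\begin{proof}
The propensities grow at most linearly, so there is no explosion. Let each channel fire jointly in two copies at the smaller of its two propensities, and in one copy at the excess rate. Then $d_i=\E|X_i-X_i'|$ satisfies $\dot d_i\le\gamma_i((Ld)_i-d_i)$, and the decay follows by comparison with a multiple of $e^{-\kappa t}v$.

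The means $\E X_i$ satisfy the same inequality with the extra term $V\gamma_if_i(0)$. If $X(0)=0$, they therefore obey the stated bound at all times. The state $0$ is accessible from every state, so a unique stationary distribution exists. It inherits the bound by Fatou's lemma.
\end{proof}

From now on $X(0)=\lfloor V\phi\rfloor$, and $p_t$ is the law of $X(t)$.

\subsection{Fluctuations}

Assumption A implies that, for a nonnegative vector $u$ and a number $\theta\ge0$,
\begin{equation}\label{eq:resolvent}
u_i\le(Lu)_i+\theta\ \text{ for all }i\quad\Longrightarrow\quad\max_iu_i\le K\theta .
\end{equation}

\begin{lemma}\label{lem:fluct}
Let Assumption A hold, and put $u_i(t)=f_i(X(t)/V)-\phi_i$. For $t,T,s\ge0$ and $0<\theta\le1$:
\begin{itemize}
\item[(i)] $\E(X_i(t)-V\phi_i)^2\le CK^2V$, and the same bound holds under $p$;
\item[(ii)] $\Prob\{\sup_{t\le T}\max_i|X_i(t)/V-\phi_i|>K\theta\}\le CN(1+T)e^{-cV\theta^2}$;
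\item[(iii)] $\Prob\{\max_iV\int_0^Tu_i^2\,\pd t>C\Delta^2K^4(T+s)\}\le CNe^{-s}$.
\end{itemize}
\end{lemma}

\begin{proof}
Decompose $X_i/V=m_i+z_i$, where
\begin{equation}\label{eq:filter}
m_i(t)=\phi_i+\int_0^t\gamma_ie^{-\gamma_i(t-t')}u_i(t')\,\pd t'\in[a,b].
\end{equation}
We drop the index $i$. The process $z$ has drift $-\gamma(f-m)$. It jumps by $1/V$ at rate $V\gamma f$ and by $-1/V$ at rate $V\gamma(m+z)$. Put
\[
\psi(z)=\sqrt{1+z^2}-1,\qquad\eta=1/(20b+10),\qquad F=e^{\eta V\psi(z)} .
\]
Since $|\psi'|\le1$ and $\psi''\le1$, a jump increases $\log F$ by at most $\pm\eta\psi'+\eta/(2V)$. As $e^y-1\le y+y^2$ for $|y|\le1$, the relative increase of $F$ is at most $\pm\eta\psi'+0.6\,\eta/V+2\eta^2\psi'^2$. The generator $\cL$ of $(X,m)$ therefore satisfies
\[
\frac{\cL F}{\gamma\eta F}\le-Vz\psi'+(2b+|z|)(0.6+2\eta V\psi'^2)\le2b+1-\tfrac15V\psi .
\]
The last step uses $V\ge1$ and $z\psi'\ge\max\{\psi,\ |z|-1,\ \psi'^2,\ |z|\psi'^2\}$. Thus $\cL F\le(C-cV\psi)F$, and consequently also $\cL F\le C-F$. Moreover $F\ge1$ and $F(0)\le C$. The associated supermartingales give
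\begin{equation}\label{eq:F}
\E F(t)\le C,\qquad\Prob\{\sup_{t\le T}F\ge y\}\le\frac{C(1+T)}{y},\qquad\E\exp\Big(cV\!\int_0^T\psi\,\pd t\Big)\le Ce^{CT}.
\end{equation}
Note that $z^2=2\psi+\psi^2$ and $\min(1,z^2)\le3\psi$. In particular $\E z^2\le C/V$.

The convolution in \eqref{eq:filter} does not increase the norm $\sup_t\|\cdot\|_{L^2(\Prob)}$, nor the pathwise norms of $L^\infty(0,T)$ and $L^2(0,T)$. In either of the first two norms, \eqref{eq:lip} and \eqref{eq:resolvent} give $\|X_i/V-\phi_i\|\le K\max_j\|z_j\|$. With \eqref{eq:F}, this proves (i) and (ii). The bound under $p$ follows from Fatou's lemma.

For (iii), use $|u_i|\le b$ and $L_{ij}\le K$ to write
\[
|u_i|\le\sum_jL_{ij}|m_j-\phi_j|+bK\sum_{j:\,L_{ij}>0}\min(1,|z_j|).
\]
In $L^2(0,T)$, \eqref{eq:resolvent} now gives $\|u_i\|\le b\Delta K^2\max_j\|\min(1,|z_j|)\|$. The last estimate in \eqref{eq:F} and Markov's inequality finish the proof.
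\end{proof}

Under Assumption A, Lemma \ref{lem:coupling} applies with $v=\sum_kL^k\mathbf 1$ and $\kappa=a/K$. Together with (i), it yields
\begin{equation}\label{eq:wass}
\E|X_i(t)-X'_i(t)|\le CK^2\sqrt V\,e^{-at/K}.
\end{equation}

\subsection{Regularity and quantization}

The next lemma shows that $p$ varies only on the scale $\sqrt V$. It is a discrete analogue of the Fisher information bound for invariant measures of diffusions \cite{br}.

\begin{lemma}\label{lem:smooth}
Under Assumption A, $\sum_i\|p(\cdot+e_i)-p\|_1\le CN\sqrt{K/V}$, where $e_i$ is the $i$th unit vector. Hence, if $X$ has law $p$ and $\zeta\in\Z^N$ is an independent random vector, then
\begin{equation}\label{eq:shift}
\|\law(X+\zeta)-p\|_1\le CN\sqrt{K/V}\,\max_i\E|\zeta_i| .
\end{equation}
\end{lemma}

\begin{proof}
The chain is irreducible, so $p>0$ on $\N^N$. Where $\alpha_j(x)>0$, put $r_j(x)=p(x+\nu_j)/p(x)$. Multiplying \eqref{eq:cme} by $\log p(x)$ and summing gives $\sum_{x,j}\alpha_jp\log r_j=0$. The sums converge absolutely, because $p$ has second moments and $p|\log p|\le\|x\|_1p+Ce^{-\|x\|_1/2}$. Therefore
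\[
\sum_{x,j}\alpha_jp\,(r_j-1-\log r_j)=\sum_{x,j}p(x)\,[\alpha_j(x-\nu_j)-\alpha_j(x)] .
\]
For the degradation of $X_i$, the bracket equals $\gamma_i$. For its production, the bracket is at most $\gamma_iL_{ii}$ if $x_i\ge1$, and at most $-a^2V$ if $x_i=0$. On the left we use $r-1-\log r\ge(\sqrt r-1)^2$ and keep only the production channels. This gives
\[
a^2V\sum_i\sum_{x\in\Z^N}\big(\sqrt{p(x+e_i)}-\sqrt{p(x)}\big)^2\le Nb(1+K).
\]
The first claim follows from the Cauchy--Schwarz inequality, and \eqref{eq:shift} from the triangle inequality.
\end{proof}

It is therefore enough to bound TT ranks.

\begin{lemma}\label{lem:qtt}
Let Assumption A hold. If an array $q$ on $\Z^N$ has TT ranks at most $R$ and $\|q-p\|_1\le\eps/2$, then $\rQ\le R(NK/\eps)^C$. The QTT approximation uses $\mathcal O(\log(VNK/\eps))$ digits per gene, and is nonnegative if $q$ is.
\end{lemma}

\begin{proof}
Divide $\N$ into intervals of length $h=\lceil c\eps N^{-1}\sqrt{V/K}\,\rceil$. For gene $i$, retain the intervals that come within $CK\sqrt{NV/\eps}$ of $V\phi_i$. There are at most $M=(NK/\eps)^C$ of them. Let $\Pi_i$ average an array in $x_i$ over each retained interval, and set it to zero elsewhere. Each $\Pi_i$ is an $\ell^1$ contraction that does not increase TT ranks.

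The norm $\|\Pi_ip-p\|_1$ is at most the discarded mass plus $2(h-1)\|p(\cdot+e_i)-p\|_1$. By Lemmas \ref{lem:fluct}(i) and \ref{lem:smooth}, these norms sum to at most $\eps/2$. So $\Pi_1\cdots\Pi_Nq$ is within $\eps$ of $p$. As a function of $x_i$, it lies in the span of $M$ indicators of intervals. Each indicator has rank at most $3$ as a matrix indexed by the high and the low digits of $x_i$. All QTT ranks are thus at most $3MR$.
\end{proof}

\section{Contractive networks}

The stationary distribution has no known factorization, but the law of the trajectories has one. We discretize it by drawing $R$ paths for each gene and summing over all $R^N$ combinations. Estimators of this form appear in \cite{aitchison,kuntz}, and truncating the likelihood ratio is a device of \cite{cd}. What has to be shown here is that $R$ can be taken polynomial in $N/\eps$ and independent of $V$.

\subsection{Sampling error}

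Let $\rho=\rho_1\otimes\dots\otimes\rho_N$ be a product probability measure, $D$ a probability density with respect to $\rho$, and $D^{(k)}=\int D\,\pd\rho_k$. Let $\chi_i$ be an integer-valued function of the $i$th coordinate $\omega_i$, and $\sigma$ the uniform distribution on $\{0,\dots,h-1\}$. For a product measure $\rho'$, define
\begin{equation}\label{eq:q}
q[\rho'](x)=\int D(\omega)\prod_{i=1}^N\sigma\big(x_i-\chi_i(\omega_i)\big)\,\pd\rho'(\omega).
\end{equation}

\begin{lemma}\label{lem:sampling}
Suppose that for each $k$ there is an interval $I_k$ of at most $Mh$ integers such that the event $\mathcal G_k=\{D\le BD^{(k)},\ \chi_k\in I_k\}$ has probability at least $1-\delta$ under $D\,\pd\rho$. Let $\hat\rho_i$ be independent empirical measures, each of $R$ independent samples from $\rho_i$, and let $\hat\rho=\bigotimes_i\hat\rho_i$. Then
\[
\E\|q[\hat\rho]-q[\rho]\|_1\le N\Big(2\delta+\sqrt{B(M+1)/R}\Big).
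\]
\end{lemma}

\begin{proof}
Replace $\rho_k$ by $\hat\rho_k$ for $k=1,\dots,N$ in turn. At step $k$, move the absolute value inside all integrals except the $k$th, and sum over $x_i$ for $i\ne k$. The empirical measures are independent and unbiased, so the expected $\ell^1$ norm of the change is at most
\[
\int\E\sum_{x_k}\Big|\int D\,\sigma(x_k-\chi_k)\,\pd(\hat\rho_k-\rho_k)\Big|\prod_{i\ne k}\pd\rho_i .
\]
The part of $D$ outside $\mathcal G_k$ contributes at most $2\delta$. For the remaining part, the inner integral is centred and vanishes for all but $(M+1)h$ values of $x_k$. Its variances sum over $x_k$ to at most $B(D^{(k)})^2/(Rh)$. The Cauchy--Schwarz inequality bounds the integrand by $D^{(k)}\sqrt{B(M+1)/R}$, and $D^{(k)}$ integrates to one.
\end{proof}

\subsection{Rank bound}

\begin{theorem}\label{thm:contractive}
Let Assumption A hold, with degree $\Delta$ and width $w$. For all $V\ge1$ and $0<\eps\le1/2$,
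\[
\rQ\le(N/\eps)^{C(1+w)},
\]
where $C$ depends only on $a,b,K,\Delta$. The approximation can be chosen nonnegative, with storage at most $(N/\eps)^{C(1+w)}\log(2V)$.
\end{theorem}

\begin{proof}
In this proof, constants also depend on $K$ and $\Delta$. Take $h=\lceil c\eps\sqrt V/N\rceil$ and $T=C\log(N/\eps)$. Let $\omega_i$ be the path of $X_i$ on $[0,T]$, and $\chi_i=X_i(T)$. Let $\rho_i$ be the law of this path when $f_i$ is replaced by the constant $\phi_i$. By Girsanov's formula for jump processes, the true path law has density $D=\prod_iD_i$, where
\[
\log D_i=\sum_{\text{production times $t$ of $X_i$}}\log\frac{f_i(X(t-)/V)}{\phi_i}-V\gamma_i\int_0^Tu_i\,\pd t .
\]
The factor $D_i$ depends only on the paths of gene $i$ and its regulators. Any subproduct of the $D_i$ is also a probability density, namely that of the network in which the omitted genes are unregulated.

The array $q[\rho]$ is $p_T$ convolved with $\sigma$ in every coordinate. A unit shift changes $\sigma$ by $2/h$ in $\ell^1$. So \eqref{eq:wass} and \eqref{eq:shift} give
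\[
\|q[\rho]-p\|_1\le CN\sqrt Ve^{-cT}/h+CN(h-1)/\sqrt V\le\eps/4 .
\]

We now check the hypothesis of Lemma \ref{lem:sampling}. Define $\mathcal E_i$ by
\[
\log D_i=\log\mathcal E_i+\frac{V\gamma_i}{\phi_i}\int_0^Tu_i^2\,\pd t .
\]
Under the true law, $\mathcal E_i$ is the exponential martingale that multiplies the production intensity $V\gamma_if_i$ by $f_i/\phi_i$. Hence $\E\mathcal E_i\le1$. By Lemma \ref{lem:fluct}(iii), outside an event of probability $CNe^{-s}$ we have $\log D_i\le C(T+s)$ for all $i$.

Fix $k$, and let $D'$ be the product of the $D_j$ over all $j$ other than $k$ and its targets. This is a probability density that does not depend on $\omega_k$. Since $D^{(k)}$ is the true density of $(\omega_i)_{i\ne k}$,
\[
\Prob\{D^{(k)}<e^{-s}D'\}\le e^{-s}\int D'\,\pd\rho=e^{-s}.
\]
The quotient $D/D'$ has at most $\Delta+1$ factors. Hence $D\le e^{C(T+s)}D^{(k)}$ with probability at least $1-CNe^{-s}$. Take $s=C\log(N/\eps)$, and let $I_k$ have centre $V\phi_k$ and radius $C\sqrt{NV/\eps}$. By Lemma \ref{lem:fluct}(i), the hypothesis holds with $\delta=\eps/(16N)$ and $B,M\le(N/\eps)^C$. So for $R=\lceil(N/\eps)^C\rceil$ some realization satisfies $\|q[\hat\rho]-p\|_1\le\eps/2$.

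The array $q[\hat\rho]$ is a sum over one sample index per gene. At a given cut, fix the indices of the genes that regulate across it. There are at most $w$ such genes. The remaining sum is a function of the left variables times a function of the right variables. The TT ranks are therefore at most $R^w$, and Lemma \ref{lem:qtt} completes the proof.
\end{proof}

\section{Reduction of cascades}

Assumption B is in force in Sections 4--6.

\subsection{Localization}

Put $\varrho=a/(2bK_0)$. Let $\bar f_i$ agree with $f_i$ on $[\phi_{i-1}-\varrho,\phi_{i-1}+\varrho]$, and extend it continuously by constants outside this interval. Let $\bar p$ be the stationary distribution of this clipped cascade.

\begin{lemma}\label{lem:local}
The clipped cascade has equilibrium $\phi$ and satisfies Assumption A with constants $a/2$, $2b$ and $K=2K_0$. Moreover,
\begin{equation}\label{eq:taylor}
|\bar f_i(y)-\phi_i-g_i(y-\phi_{i-1})|\le CK_0(y-\phi_{i-1})^2 .
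\end{equation}
If $V\ge CK_0^4\log(NK_0/\eps)$, then $\|p-\bar p\|_1\le\eps$.
\end{lemma}

\begin{proof}
We have $|\bar f_i-\phi_i|\le b\varrho\le a/2$, and $\bar f_i$ has Lipschitz constant $|g_i|+1/(2K_0)$. If $L_0$ has subdiagonal entries $|g_i|$ and no others, then $\|(I-L_0)^{-1}\|_\infty=K_0$. A Neumann series shows that $K=2K_0$ is admissible. The left side of \eqref{eq:taylor} is at most $b(y-\phi_{i-1})^2$ inside the interval and at most $2b|y-\phi_{i-1}|$ outside it. This proves \eqref{eq:taylor}.

Lemma \ref{lem:coupling} applies to both cascades with $L_{i,i-1}=b$, $v_i=(2b)^i$ and $\kappa=a/2$, and their regulation functions are at most $b+b^2$ at zero. At time $T$, each is therefore within $C^NVe^{-aT/2}$ of its stationary distribution in $\ell^1$. This is at most $\eps/4$ for $T=C(N+\log(V/\eps))$.

The two processes can be made to coincide until some $|X_i/V-\phi_i|$ exceeds $\varrho$. By Lemma \ref{lem:fluct}(ii), this happens by time $T$ with probability at most $CN(1+T)\exp(-cV/K_0^4)$. Under the condition on $V$, this is at most $\eps/4$.
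\end{proof}

Applying Theorem \ref{thm:contractive} to the clipped cascade, which has $\Delta=w=1$, we obtain the following.

\begin{theorem}\label{thm:attenuating}
Under Assumption B, there is a constant $C$ depending only on $a,b,K_0$ such that $\rQ\le(N/\eps)^C$ whenever $V\ge C\log(N/\eps)$.
\end{theorem}

\subsection{Linear noise approximation}

Let $Y$ be the stationary solution of
\begin{equation}\label{eq:lna}
\pd Y_i=\gamma_i(g_iY_{i-1}-Y_i)\,\pd t+\sqrt{2\gamma_i\phi_i}\,\pd W_i,\qquad g_1=0,
\end{equation}
where the $W_i$ are independent Brownian motions. Let $J$ be its drift matrix and $\Sigma$ its covariance. We write $Y=\sum_lY^{(l)}$, where $Y^{(l)}$ is the response to the source $W_l$. For $l\le j$, define the transfer functions
\[
H_{lj}(s)=G_{lj}\prod_{i=l+1}^j(1+s/\gamma_i)^{-1}.
\]
The responses are independent, $Y^{(l)}_j=0$ for $j<l$, and Plancherel's theorem gives
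\begin{equation}\label{eq:spectral}
\Cov(Y_i^{(l)},Y_j^{(l)})=\frac{\phi_l}{\pi\gamma_l}\int_\R\frac{H_{li}(-\im\omega)H_{lj}(\im\omega)}{1+\omega^2/\gamma_l^2}\,\pd\omega,\qquad i,j\ge l .
\end{equation}
In particular $\Var Y_j^{(l)}\le bG_{lj}^2$. Also $J\Sigma+\Sigma J^T=-2\operatorname{diag}(\gamma_i\phi_i)$ and $\|J\|_2\le C$. Testing this equation on an eigenvector of $\Sigma$, and bounding the trace of $\Sigma$, gives
\begin{equation}\label{eq:eig}
c\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le bN^2G^2 .
\end{equation}

\begin{lemma}\label{lem:clt}
Let $X$ have law $\bar p$, let $\xi$ be an independent standard normal vector, and let $0<\tau\le1$. Then
\[
\big\|\law\big((X-V\phi)/\sqrt V+\tau\xi\big)-\mathcal N(0,\Sigma+\tau^2I)\big\|_1\le(NG/\tau)^CV^{-1/2}.
\]
\end{lemma}

\begin{proof}
We use the generator method \cite{barbour}. For a measurable $\chi$ with $|\chi|\le1$, put $U_t(y)=\E[\chi(Y(t)+\tau\xi)\mid Y(0)=y]$. Comparison with the vector $(I-L_0)^{-1}\mathbf 1$ shows that $\|e^{tJ}\|_\infty\le K_0e^{-at/K_0}$. Because of the Gaussian smoothing, all partial derivatives of $U_t$ of orders one to three are bounded by $M_t=(NG/\tau)^Ce^{-at/K_0}$.

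Let $\cL_0$ be the generator of \eqref{eq:lna}, and $\cL_V$ that of the clipped cascade in the variable $y=(x-V\phi)/\sqrt V$. By \eqref{eq:taylor}, their $i$th drift coefficients differ by at most $CK_0y_{i-1}^2/\sqrt V$. Their second-order coefficients differ by at most $C(|y_{i-1}|+|y_i|)/\sqrt V$. The third-order Taylor remainder is at most $C(1+|y_i|)M_t/\sqrt V$. Hence
\[
|(\cL_V-\cL_0)U_t(y)|\le CK_0(N+\|y\|_2^2)M_t/\sqrt V .
\]
Since $\partial_tU_t=\cL_0U_t$ and $\E_{\bar p}\cL_VU_t=0$, the two expectations of $\chi$ differ by $\int_0^\infty\E_{\bar p}(\cL_V-\cL_0)U_t\,\pd t$. Now apply Lemma \ref{lem:fluct}(i).
\end{proof}

Adding independent noise to each coordinate does not increase any tensor rank. For this reason no local limit theorem is needed below.

\section{Upper bound in terms of the gain}

\subsection{Covariance blocks}

\begin{lemma}\label{lem:block}
For each $k$, the block $(\Sigma_{ij})_{i\le k<j}$ is within $\lambda_{\min}(\Sigma)/(2N)$ in spectral norm of a matrix of rank at most $C\Lambda\ell$.
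\end{lemma}

\begin{proof}
By \eqref{eq:spectral}, for $i\le k<j$,
\begin{equation}\label{eq:contour}
\Sigma_{ij}=\frac1{\im}\int_{\im\R}S_i(s)H_{ik}(s)H_{kj}(s)\,\pd s,\qquad S_i(s)=\sum_{l\le i}\frac{\phi_lG_{li}^2}{\pi\gamma_l}\prod_{n=l}^i(1-s^2/\gamma_n^2)^{-1}.
\end{equation}
In the sectors $\pi/4\le|\arg s|\le\pi/2$ there are no poles, $|S_i|\le CNG^2/(1+|s|^2)$, and all transfer functions are bounded by $G$. So we may move the contour to the two rays $\arg s=\pm\pi/4$.

Put $\beta=(a/2)\min(1,\ell/N)$. The function $H_{kj}$ is analytic and bounded by $Ge^{\ell}$ on $|s|\le\beta$, on $|s|\ge2b$ including infinity, and on $\operatorname{Re}s\ge0$. Cover the rays by the sets $|s|\le\beta/2$ and $|s|\ge4b$, and by $\mathcal O(\Lambda)$ discs $|s-s_0|\le|s_0|/4$ with centres on the rays. The discs of twice the radius lie in the right half plane.

On each of these sets, the Taylor polynomial of degree $d$ approximates $H_{kj}$ to within $2^{-d}Ge^\ell$. On the unbounded set, the expansion is in $1/s$. The resulting piecewise approximations lie in a space of dimension $\mathcal O(\Lambda d)$ that does not depend on $j$. Substituting them in \eqref{eq:contour} gives a matrix of rank $\mathcal O(\Lambda d)$, with entrywise error at most $C2^{-d}NG^4e^\ell$. By \eqref{eq:eig}, $d=\lceil C\ell\rceil$ suffices.
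\end{proof}

\subsection{Gaussian distributions}

For a covariance matrix $\Sigma'$ and a cut $A\,|\,A^c$, the canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $(\Sigma'_{AA})^{-1/2}\Sigma'_{AA^c}(\Sigma'_{A^cA^c})^{-1/2}$. We combine the known Schmidt decomposition of a Gaussian \cite{botero} with approximation of the square root of a density, as in \cite{cui}.

\begin{lemma}\label{lem:gauss}
Suppose that $\prod_j(1+\rho_j)/(1-\rho_j)\le Z$ at every TT cut of a Gaussian density on $\R^N$. Then the density is within $\eps$ in $L^1$ of a function with TT ranks at most $CN^2Z/\eps^4$.
\end{lemma}

\begin{proof}
Let $\Psi$ be the square root of the density. Linear changes of variables on the two sides of a cut act unitarily on $L^2$. They reduce the Gaussian to independent pairs with correlations $\rho_j$ and independent unpaired variables. By Mehler's formula, the square root of the density of a pair has singular values $\sqrt{1-t^2}\,t^n$, $n\ge0$, where $\rho=2t/(1+t^2)$. Their sum is $((1+\rho)/(1-\rho))^{1/4}$. So the singular values of $\Psi$ sum to at most $Z^{1/4}$, and the squares of those beyond the $R$th sum to at most $\sqrt Z/R$.

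By the TT-SVD theorem \cite{oseledets}, \cite[Theorem 2.7]{rohrbach}, there is a $\tilde\Psi$ with TT ranks at most $R$ whose squared $L^2$ error is at most the sum of these tails over all cuts. For $R=\lceil9N\sqrt Z/\eps^2\rceil$, the error is at most $\eps/3$. Then $\tilde\Psi^2$ has TT ranks at most $R^2$, and $\|\tilde\Psi^2-\Psi^2\|_1\le\eps$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption B, if $V\ge(NG/\eps)^C$, then $\log\rQ\le C(\Lambda\ell^2+\log(1/\eps))$.
\end{theorem}

\begin{proof}
Put $\tau=c\eps/(N\sqrt{K_0})$ and $\Sigma'=\Sigma+\tau^2I$. At any cut, \eqref{eq:eig} gives $1-\rho_1\ge\lambda_{\min}(\Sigma')/\lambda_{\max}(\Sigma')\ge e^{-C\ell}$. By Lemma \ref{lem:block}, all but $C\Lambda\ell$ of the canonical correlations at a TT cut are at most $1/(2N)$. So Lemma \ref{lem:gauss} applies to $\mathcal N(0,\Sigma')$ with $\log Z\le C\Lambda\ell^2$. We use it with accuracy $\eps/12$.

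Push the approximation forward by the map that rounds each coordinate of $V\phi+\sqrt Vy$ to the nearest integer. This does not increase ranks or $L^1$ distances. The same map sends the random vector in Lemma \ref{lem:clt} to $X+\zeta$, where $\zeta$ is the rounding of $\tau\sqrt V\xi$. Since $\E|\zeta_i|\le2\tau\sqrt V$, Lemma \ref{lem:clt} and \eqref{eq:shift} show that the resulting array is within $\eps/4$ of $\bar p$. Lemmas \ref{lem:qtt} and \ref{lem:local}, each with accuracy $\eps/2$, finish the proof.
\end{proof}

\section{Lower bound in terms of the gain}

We show that the two sides of a suitable cut can compute the same label, and that this label takes very many values.

\subsection{Common labels}

\begin{lemma}\label{lem:label}
Let the matrix $M$ be the joint law of two countably valued labels. Suppose that they differ with probability at most $\delta$, and that every diagonal entry of $M$ is at most $\theta$. If $M'$ has rank $R$ and $\sum_{x,y}|M_{xy}-M'_{xy}|\le\eta$, then $R\ge(1-\eta-2\delta)/\theta$.
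\end{lemma}

\begin{proof}
Let $M_0$ be the diagonal part of $M$, and $\Pi$ the orthogonal projection onto the range of $M'$. The entries of $I-\Pi$ have modulus at most one, so
\[
\eta+\delta\ge\operatorname{tr}\big((I-\Pi)(M_0-M')\big)=\operatorname{tr}M_0-\operatorname{tr}(\Pi M_0)\ge1-\delta-R\theta .\qedhere
\]
\end{proof}

\subsection{Polynomial estimates}

For a polynomial $Q$, let $\|Q\|$ be the Euclidean norm of its coefficients. The first estimate quantifies the smoothness of a signal that has passed through $k$ genes.

\begin{lemma}\label{lem:poly}
Let $m\ge1$ and $k\ge7m$. Let $\mu(\omega)$ be a product of $k$ factors $(1+\omega^2/\gamma^2)^{-1}$, each with its own $\gamma\in[a,b]$. Put $I(Q)=\int_\R|Q(\im\omega)|^2\mu(\omega)\,\pd\omega$.
\begin{itemize}
\item[(i)] If $\deg Q<m$, then $I(Q)\ge C^{-m}(m/k)^{m+1/2}\|Q\|^2$.
\item[(ii)] If $\deg Q<6m$ and $s^{2m}$ divides $Q$, then $I(Q)\le C^m(m/k)^{2m+1/2}\|Q\|^2$.
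\end{itemize}
\end{lemma}

\begin{proof}
Substitute $\omega=\beta t$ with $\beta=\sqrt{m/k}\le1$.

(i) For $|t|\le1$ we have $\mu\ge e^{-m/a^2}$. The polynomial $t\mapsto Q(\im\beta t)$ has coefficient norm at least $\beta^m\|Q\|$. Its norm in $L^2(-1,1)$ is at least $C^{-m}$ times this, because the orthonormal Legendre polynomials of degree below $m$ have coefficients bounded by $C^m$.

(ii) We have $|Q(\im\beta t)|^2\le4m\beta^{4m}(1+t^2)^{6m}\|Q\|^2$. Since $(1+y/k)^k$ increases with $k$ for $y\ge0$,
\[
\mu\le\big(1+mt^2/(kb^2)\big)^{-k}\le\big(1+t^2/(7b^2)\big)^{-7m}\le(7b^2)^{7m}(1+t^2)^{-7m}.
\]
Multiply the two bounds and integrate.
\end{proof}

Fix $i_0\le n$ with $|G_{i_0n}|=G$. For $0\le d<n$, define $P_d(s)=\prod_{i=n-d+1}^n(1+s/\gamma_i)$. Then
\begin{equation}\label{eq:key}
G_{n-d,n}H_{l,n-d}(s)=P_d(s)H_{ln}(s)\qquad\text{for }l\le n-d .
\end{equation}
Thus, for noise that enters upstream, gene $n-d$ records a combination of the first $d$ time derivatives of gene $n$ and its value. The next lemma recovers low derivatives from an arbitrary subset of such genes.

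\begin{lemma}\label{lem:interp}
Let $6m\le n$, and let $S\subset\{0,\dots,6m-1\}$ have $2m$ elements. Every real polynomial $Q$ of degree below $2m$ has a unique representation
\[
Q\equiv Q_S\pmod{s^{2m}},\qquad Q_S=\sum_{d\in S}\beta_dP_d .
\]
On a subspace $E_S$ of codimension at most $m/4$, we have $\|\beta\|_2\le C^m\|Q\|$ and $\|Q_S\|\le C^m\|Q\|$.
\end{lemma}

\begin{proof}
For $d\in S$ and $0\le k<2m$, let $B_{dk}$ be the coefficient of $s^k$ in $P_d$. It is the $k$th elementary symmetric polynomial in $\tau_1,\dots,\tau_d$, where $\tau_i=1/\gamma_{n+1-i}$. In particular $\|P_d\|\le C^m$ and $\|B\|_2\le C^m$.

The entry $B_{dk}$ is the total weight of the lattice paths from $(d,0)$ to $(0,k)$ with steps $(i,y)\to(i-1,y)$ of weight $1$ and $(i,y)\to(i-1,y+1)$ of weight $\tau_i$. This network is planar, and disjoint paths must join the sources to the sinks in order. By the Lindstr\"om--Gessel--Viennot lemma \cite{gv}, $\det B$ is the total weight of the families of vertex-disjoint paths. It is therefore a homogeneous polynomial of degree $m(2m-1)$ in the $\tau_i$, with nonnegative integer coefficients. This polynomial is nonzero, since at $\tau_i=1$ it equals $\det\big[\binom dk\big]$, a nonzero multiple of a Vandermonde determinant. Hence $\det B\ge b^{-2m^2}$.

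If more than $m/4$ singular values of $B$ were below $C_1^{-m}$, we would have $\det B\le C_1^{-m^2/4}C^{2m^2}$. This is impossible for a large constant $C_1$. Let $E_S$ be spanned by the right singular vectors of $B$ whose singular values are at least $C_1^{-m}$. As $B^T\beta$ is the coefficient vector of $Q$, the bounds follow.
\end{proof}

\subsection{Shared Gaussian coordinates}

Put $\tilde Y=Y(0)+\xi$, which has law $\mathcal N(0,\Sigma+I)$.

\begin{lemma}\label{lem:shared}
Suppose that $G\ge N^C$. There are an integer $m\ge1$, a number $t$ with
\[
t\ge m,\qquad mt\ge c\,\ell^2/\Lambda,
\]
and a set $\cW$ of $6m$ genes, with the following property. If $A$ and $A^c$ each contain at least $2m$ genes of $\cW$, then for some $k\in[m/2,m]$ there are linear functions $U$ of $(\tilde Y_i)_{i\in A}$ and $U'$ of $(\tilde Y_i)_{i\notin A}$, with values in $\R^k$, such that
\[
U\sim\mathcal N(0,I_k),\qquad\Var(U_j-U_j')\le2e^{-t}\quad(j=1,\dots,k).
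\]
\end{lemma}

\begin{proof}
We will choose small constants $\delta\le1/7$, $c_0\le1/(2\log b)$ and $\kappa\le\delta c_0$, depending only on $a$ and $b$. The constants $C$ in Steps 1 and 2 do not depend on them. We may assume $G\ge N^7$, so that $\log G\ge7\ell/8$.

\emph{Step 1: far and near sources.}
For $l\le n$, put $n_l=n-l+1$. Call the source $l$ far if $n_l\ge c_0\ell$, and near otherwise. The source $i_0$ is far, since $G\le b^{n-i_0}$. Define
\[
\Phi(m)=\sum_{l\text{ far}}G_{ln}^2\,(m/n_l)^{m+1/2}.
\]
Let $1\le m\le\delta c_0\ell$. Every far source then has $m/n_l\le\delta\le1/7$, and termwise comparison gives $\Phi(2m)\le\Phi(m)$. Put $\cW=\{n-6m+1,\dots,n\}$. For $P=\sum_{d<6m}\beta_dP_d$, define the random variable
\[
Z(P)=\sum_{d<6m}\beta_d\,G_{n-d,n}\tilde Y_{n-d}.
\]
By \eqref{eq:spectral} and \eqref{eq:key}, the far sources contribute to its variance the amount
\[
\mathcal F(P)=\sum_{l\text{ far}}\frac{\phi_lG_{ln}^2}{\pi\gamma_l}\int_\R|P(\im\omega)|^2\prod_{i=l}^n(1+\omega^2/\gamma_i^2)^{-1}\,\pd\omega .
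\]
There are at most $c_0\ell$ near sources, and each has $\Var Y_j^{(l)}\le b^{1+2c_0\ell}$ for $j\le n$. Sources beyond $n$ contribute nothing. Since $|G_{n-d,n}|\le b^{6m}$ and $7m\le c_0\ell$, we obtain
\begin{equation}\label{eq:var}
\mathcal F(P)\le\Var Z(P)\le\mathcal F(P)+C^{c_0\ell}\|\beta\|_2^2 .
\end{equation}

\emph{Step 2: two estimates of the same signal.}
Choose sets $S,S'\subset\{0,\dots,6m-1\}$ of size $2m$, with $n-d\in A$ for $d\in S$ and $n-d\notin A$ for $d\in S'$. Let $E$ consist of the polynomials of degree below $m$ in $E_S\cap E_{S'}$. Its dimension $k$ lies in $[m/2,m]$.

Let $Q\in E$ with $\|Q\|=1$. The polynomials $Q_S-Q$ and $Q_S-Q_{S'}$ are divisible by $s^{2m}$ and have norm at most $C^m$. By Lemma \ref{lem:poly}(ii), the value of $\mathcal F$ at either of them is at most
\begin{equation}\label{eq:high}
C^m\sum_{l\text{ far}}G_{ln}^2(m/n_l)^{2m+1/2}\le C^m\min\{\delta^m\Phi(m),\ \Phi(2m)\}.
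\end{equation}
By Lemma \ref{lem:poly}(i), $\mathcal F(Q)\ge C^{-m}\Phi(m)$. For small $\delta$, \eqref{eq:high} and the triangle inequality for $\sqrt{\mathcal F}$ give $\mathcal F(Q_S)\ge\frac14C^{-m}\Phi(m)$. Bound the minimum in \eqref{eq:high} by the geometric mean, and use \eqref{eq:var}. This gives
\begin{equation}\label{eq:ratio}
\frac{\Var\big(Z(Q_S)-Z(Q_{S'})\big)}{\Var Z(Q_S)}\le\big(C\sqrt\delta\big)^m\sqrt{\frac{\Phi(2m)}{\Phi(m)}}+\frac{C^{c_0\ell}}{\Phi(m)}\le e^{-m}\sqrt{\frac{\Phi(2m)}{\Phi(m)}}+\frac{e^{\ell/2}}{\Phi(m)},
\end{equation}
where the last step fixes $\delta$ and $c_0$. By homogeneity, \eqref{eq:ratio} holds for all nonzero $Q\in E$.

\emph{Step 3: choice of $m$.}
Put $m_0=\lfloor\kappa\ell/\Lambda\rfloor$. We have $\Lambda\le3\log N$, so the hypothesis $G\ge N^C$ with $C$ large ensures $m_0\ge\max\{1,\kappa\ell/(2\Lambda)\}$. Then $\log(N/m_0)\le\Lambda(2+\log(2/\kappa))$. Keeping only the source $i_0$, we find for small $\kappa$ that
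\[
\log\Phi(m_0)\ge2\log G-\tfrac32m_0\log(N/m_0)\ge\tfrac74\ell-\tfrac32\kappa\big(2+\log(2/\kappa)\big)\ell\ge\tfrac32\ell .
\]
Let $m$ be the first term of the sequence $m_0,2m_0,4m_0,\dots$ for which
\begin{equation}\label{eq:stop}
2m>\delta c_0\ell\qquad\text{or}\qquad\Phi(2m)\le\Phi(m)\,e^{-m_0\ell/(4m)} .
\end{equation}
Then $m\le\delta c_0\ell$. The earlier doublings lower $\log\Phi$ by at most $\frac\ell4(1+\frac12+\cdots)=\ell/2$ in total, so $\Phi(m)\ge e^\ell$.

Put $t=\max\{m,\ c\,m_0\ell/m\}$ with $c=\min\{1/8,\delta c_0/2\}$. Then $t\le\ell/2$, so the last term of \eqref{eq:ratio} is at most $e^{-t}$. The preceding term is also at most $e^{-t}$. Indeed, in the first case of \eqref{eq:stop} we have $t=m$, and in the second that term is at most $e^{-m-m_0\ell/(8m)}$. Moreover $mt\ge c\,m_0\ell\ge c\kappa\ell^2/(2\Lambda)$.

Finally, choose a basis $Q^1,\dots,Q^k$ of $E$ that is orthonormal for the positive definite form $Q\mapsto\Var Z(Q_S)$. Put $U_j=Z(Q^j_S)$ and $U_j'=Z(Q^j_{S'})$.
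\end{proof}

\subsection{The two-sided estimate}

\begin{theorem}\label{thm:main}
Let Assumption B hold, and let $G$, $\ell$, $\Lambda$ be as in \eqref{eq:gain}. There are constants $c,C>0$, depending only on $a$ and $b$, such that if $0<\eps\le1/2$, $G\ge N^C$ and $V\ge(G/\eps)^C$, then
\[
c\,\ell^2/\Lambda\ \le\ \log\rT\ \le\ 2\log\rQ\ \le\ C\big(\Lambda\ell^2+\log(1/\eps)\big).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper}, only the first inequality remains. Take $m,t,\cW$ from Lemma \ref{lem:shared}, any dimension tree, and any $q$ with $\|q-p\|_1\le1/2$.

Some edge of the tree has at least $2m$ genes of $\cW$ on each side. Otherwise, orient each edge towards the side with more than $4m$ of them. A sink of this orientation is an inner vertex, and each of its three branches holds fewer than $2m$ of the $6m$ genes, which is absurd. Let $A\,|\,A^c$ be the split at such an edge, and take $U,U'$ from the lemma.

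Partition $\R^k$ by a grid of cubes of side $e^{-t/4}$, with a uniformly random shift. The probability that $U$ and $U'$ fall in different cubes is at most
\[
e^{t/4}\sum_j\E|U_j-U_j'|\le\sqrt2\,t\,e^{-t/4}.
\]
Since $t^2\ge mt\ge c\ell^2/\Lambda$, this is at most $1/16$ when the constant in $G\ge N^C$ is large. Fix a shift for which this bound holds, and label each side by its cube. Let $M$ be the joint law of the two labels. As $U$ is standard normal, its diagonal entries are at most $e^{-kt/4}\le e^{-mt/8}$.

Now apply the same operations to the signed measure $q$: rescale $x$ to $(x-V\phi)/\sqrt V$, add $\xi$, and compute the labels. These are Markov kernels acting separately on the two sides of the cut. They produce a matrix $M'$ of rank at most $\rank_A(q)$. By Lemma \ref{lem:local}, and Lemma \ref{lem:clt} with $\tau=1$, the condition on $V$ gives
\[
\sum_{x,y}|M_{xy}-M'_{xy}|\le\tfrac12+\tfrac1{16}+\tfrac1{16}.
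\]
Lemma \ref{lem:label} yields $\rank_A(q)\ge\frac14e^{mt/8}\ge e^{c\ell^2/\Lambda}$.
\end{proof}

\begin{remark}
Summing over some coordinates increases neither ranks nor $\ell^1$ errors. The lower bound is therefore inherited by any larger network that contains the cascade as an autonomous subsystem.
\end{remark}

\section{Illustrations}

\subsection{Cascades of identical genes}

Let $\gamma_i=1$ for all $i$, and $f_i=f$ for $i\ge2$. The equilibrium is then the orbit $\phi_i=f(\phi_{i-1})$ of the input $\phi_1$. Suppose that Assumption B holds with the same $a,b$ for all $N$. In this section, constants also depend on $f$ and $\phi_1$.

\begin{corollary}\label{cor:orbit}
\textup{(i)} If the orbit converges to a periodic orbit whose multiplier has modulus below one, then $\rQ\le(N/\eps)^C$ for $V\ge C\log(N/\eps)$.

\textup{(ii)} If $\liminf_{n}n^{-1}\sum_{i\le n}\log|f'(\phi_i)|>0$, then for $N\ge C$ and $V\ge(2^N/\eps)^C$,
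\[
cN^2\le\log\rT\le2\log\rQ\le C\big(N^2+\log(1/\eps)\big).
\]
\end{corollary}

\begin{proof}
In case (i), $|G_{ij}|\le C\theta^{j-i}$ for some $\theta<1$. So $K_0$ is bounded, and Theorem \ref{thm:attenuating} applies. In case (ii), $e^{cN}\le G\le b^N$ for large $N$. So $\ell$ is of order $N$ and $\Lambda$ is bounded, and Theorem \ref{thm:main} applies.
\end{proof}

The second case need not require a tuned input. Take $f(y)=1+4(y-1)(2-y)$ on $[1,2]$, extended to a nonnegative function with two bounded derivatives. This is a translate of the logistic map with parameter $4$, whose Lyapunov exponent is $\log2$ for almost every $\phi_1\in[1,2]$.

\subsection{A chain of Hill repressors}

Now take the input $\phi_1=1$ and
\[
f(y)=\frac2{1+y^{n_{\mathrm H}}},\qquad n_{\mathrm H}\ge1 .
\]
Every gene operates at half saturation, with $\phi_i=1$ and $g_i=-n_{\mathrm H}/2$. Corollary \ref{cor:orbit} and Theorem \ref{thm:upper} give the following bounds for fixed $\eps$ and large $N$.
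\begin{center}
\begin{tabular}{lll}
\hline
Hill coefficient & Volume & Ranks $\rT$ and $\rQ$\\
\hline
$1\le n_{\mathrm H}<2$ & $V\ge C\log N$ & at most $N^C$\\
$n_{\mathrm H}=2$ & $V\ge N^C$ & at most $\exp(C\log^3N)$\\
$n_{\mathrm H}>2$ & $V\ge C^N$ & $\exp(\Theta(N^2))$\\
\hline
\end{tabular}
\end{center}
In the last row, at $V=C^N$, the rank is at least $V^{cN}$. This is a fixed power of the number of entries in the uncompressed grid $\{0,\dots,\lceil 2V\rceil\}^N$.

The usual indicators of an easy problem are present on both sides of the threshold. Across any TT cut, the CME operator is the sum of a left part, a right part and one product term, so its TT ranks are at most three. The rate equation has a globally attracting equilibrium, at which all eigenvalues of the Jacobian equal $-1$. Lemma \ref{lem:coupling} with $v_i=(b/(1-\kappa))^i$ shows that $\|p_t-p\|_1=\mathcal O(e^{-\kappa t})$ as $t\to\infty$ for every $\kappa<1$, whatever $N$ and $V$ are. At large volumes, the proof of Theorem \ref{thm:upper} shows that $p$ is close to a single discretized Gaussian. Yet for $n_{\mathrm H}>2$ and $V\ge C^N$, any sum of Gaussians with diagonal covariances that approximates $p$ within $1/2$ in $\ell^1$ needs $e^{cN^2}$ terms, since each term has rank one.

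\section{Discussion}

We have replaced an assumption on the unknown solution of the CME by conditions on the kinetics. Contraction gives polynomial ranks at every volume, for networks of bounded degree and width. For cascades at large volume, the logarithm of the rank is determined, up to a logarithmic factor, by the largest gain once that gain exceeds a fixed power of $N$. The gain can be computed from the rate equation before any tensor calculation begins. The lower bound concerns the solution itself, so no choice of solver, gene ordering or dimension tree avoids it.

The results have several limits. Errors are measured in $\ell^1$, the norm that controls all probabilities, and we make no claim about relative Frobenius errors. Formats that interleave the binary digits of different genes are not covered by the lower bound. That bound also requires $V\ge G^C$, so it does not conflict with area laws for a bounded number of states per site. It remains open to determine the ranks when amplification saturates at small volumes, to close the gap of order $\Lambda^2$ in Theorem \ref{thm:main}, and to find the analogue of the gain for non-contractive networks with feedback.

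\end{document}
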